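# The insertion sorting rank likelihood is #P-hard for every fixed rational $p$ in $(1/2,1)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the insertion sorting rank model of Biernacki and Jacques, the probability of a rank is a sum over $m!$ unobserved presentation orders. This sum has a closed form when the probability $p$ of a correct comparison equals $1/2$ or $1$. We prove that for every fixed rational $p$ strictly between these values, computing the probability of a single complete rank is #P-hard. So is computing exactly the conditional probabilities in the E step of their EM algorithm. The obstruction lies in the precision: for the same fixed values of $p$, a deterministic algorithm reaches relative error $\eta$ in time $m\,2^{O(\sqrt{\log(m/\eta)})}$, with a constant depending on $p$.

*Key words and phrases.* Counting complexity, EM algorithm, Eulerian orientations, insertion algorithm, rank data.

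## 1 Introduction

Fitting a model to rank data usually requires the probability of each observed rank. For complete ranks, the Mallows $\Phi$ model and the Plackett–Luce model give it by a short product. The insertion sorting rank (ISR) model of Biernacki and Jacques [3] describes a judge who sorts $m$ objects by insertion and is right in each comparison with probability $p$. Here a product formula holds when the presentation order is known, and it must otherwise be averaged over $m!$ orders.

Several exact properties of this average are proved in [3]. In particular it equals $1/m!$ when $p=1/2$. For general $p$, however, both the likelihood and the E step of the proposed EM algorithm are left as sums with $m!$ terms. One may hope to simplify them, since the model has a single real parameter and every term is a monomial in $p$ and $1-p$.

We show that the cases $p=1/2$ and $p=1$ are exceptional. At any other fixed rational $p\in[1/2,1]$, evaluating one ISR probability is #P-hard (Theorem 4), so a polynomial-time formula would imply $\mathrm P=\mathrm{NP}$. We also show that, for such a fixed $p$, any inverse polynomial relative error can be reached in time $m^{1+o(1)}$ (Theorem 6).

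Section 2 fixes the notation and reviews related results. Section 3 constructs the ranks used in the lower bound, which is proved in Section 4. Section 5 treats approximation, Section 6 checks the main expansion on a small case, and Section 7 lists open questions. The longer computations are in two appendices.

## 2 Notation and earlier work

Ranks are written as orderings, $\mu$ is the reference rank, and $q=1-p$. The judge receives the objects in a uniformly random order $\sigma$. Each new object enters at the left of the current list and moves right until a comparison stops it or the list ends. Each comparison independently agrees with $\mu$ with probability $p$.

Fix a rank $x$. A pair of objects is *concordant* if $x$ and $\mu$ order it in the same way, and *discordant* otherwise. Its weight $\omega$ is $p$ in the first case and $q$ in the second. Let $w$ be $\sigma$ read backwards, so that the objects following $c$ in $w$ are those presented before $c$.

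- An *inversion* of $w$ is a pair which $w$ and $x$ order differently.
- The *successor* of $c$ is the first object in $x$, if there is one, among those that follow $c$ in both $x$ and $w$.
- $G(w)$ consists of the inversions and of the pairs formed by an object and its successor.

In a run with output $x$, each object passes the earlier objects that $x$ puts on its left and is stopped by its successor. Hence $G(w)$ is the set of compared pairs, and Formulas (1) and (2) of [3] become

$$
pr(x;\mu,p)=\frac{Z(x,\mu)}{m!},\qquad Z(x,\mu)=\sum_w W(w),\qquad W(w)=\prod_{\{c,c'\}\in G(w)}\omega_{cc'}. \tag{1}
$$

Two objects adjacent in $x$ are compared whatever $w$ is. For example, take $x=(1,2,3)$ and $\mu=(2,3,1)$. The words $123$ and $132$ compare only the adjacent pairs, and the other four compare all pairs, so $Z=2pq+4pq^2$.

Later work has handled the missing presentation orders by simulation [11] and extended the model to other comparison probabilities and to quicksort [7]. We know of no earlier hardness result for (1). For the Mallows model, computing the probability of a set of pairwise preferences is #P-hard [12], but there the difficulty comes from the incompleteness of the observation.

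The closest result is due to Dittmer and Pak [6], who strengthened a theorem of Brightwell and Winkler [5] by proving that counting the linear extensions of a two-dimensional poset is #P-complete. That count is what $Z$ becomes if successors are ignored and the weights $p,q$ are replaced by $0,1$. It does not settle our problem. At a fixed $p\in(1/2,1)$ no word is forbidden, and $p$ cannot be varied to isolate a coefficient.

Several tools below are borrowed. Polynomial interpolation in counting reductions goes back to Valiant [14]. Auxiliary objects and congruences are used in [5, 6], and exact limits over growing gadgets in [2]. Summing over permutations by successive insertions is standard for the Mallows model [8]. The only hardness result on which our proof relies is the following.

**Theorem (Guo and Williams [9, Theorem 3.7]).** *Counting the Eulerian orientations of a planar 4-regular graph is #P-hard.*

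Loops and multiple edges are allowed. An orientation chooses one half-edge of each edge as its head, and it is Eulerian if every vertex has two heads. The count is multiplicative over components, so the graph may be assumed connected. Hardness always refers to polynomial-time Turing reductions.

## 3 A family of ranks built on chord diagrams

The hard pairs $(x,\mu)$ agree on a long chain of objects and differ in the places of a few others.

A *diagram* is a set of $n\ge1$ objects called *movers*. Each mover $c$ has a *home* $h(c)$ and a *goal* $g(c)$. These $2n$ numbers, called *landmarks*, are $1,\dots,2n$ in some order. The *span* $[c^-,c^+]$ of $c$ is the interval with ends $h(c)$ and $g(c)$. The movers form two families,

$$
E=\{e:g(e)<h(e)\},\qquad F=\{f:h(f)<g(f)\}.
$$

We require that two spans from the same family be nested or disjoint. Spans from different families may cross. Put $\varepsilon_c=-1$ on $E$ and $\varepsilon_c=1$ on $F$. Each landmark $r$ has a type $\tau(r)$, given in Table 1.

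*Table 1. The four types of landmarks.*

| type | landmark | end of the span |
|---|---|---|
| 1 | home of a member of $E$ | right |
| 2 | goal of a member of $E$ | left |
| 3 | home of a member of $F$ | left |
| 4 | goal of a member of $F$ | right |

Choose integers $0=T_0<T_1<\dots<T_{2n}<T_{2n+1}=M$. Add $M$ objects $1,\dots,M$, called *spacers*, divided into the *blocks*

$$
B_r=\{T_r+1,\dots,T_{r+1}\},\qquad 0\le r\le 2n.
$$

The rank $x_T$ lists the spacers in increasing order, with each mover $c$ just after the spacer $T_{h(c)}$. The rank $\mu_T$ is defined in the same way, with $c$ just after $T_{g(c)}$. The following facts are immediate.

- **(a)** Two spacers are concordant.
- **(b)** A mover $c$ is discordant with the members of $B_r$ exactly when $c^-\le r<c^+$.
- **(c)** Two movers whose spans meet are discordant.

For (c), nested spans of one family have their homes and goals in opposite orders. If the spans of $e\in E$ and $f\in F$ meet, then $h(f)<h(e)$ and $g(e)<g(f)$.

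We shall compare $Z(x_T,\mu_T)$ with a simpler sum, in which the spacers are frozen and the movers stay within their spans. A *placement* is a word made of the movers and $M$ identical blanks. Let $t_c$ be the number of blanks before $c$, and let $\mathrm{inv}$ count the pairs of movers appearing in the order opposite to that of their homes. Define

$$
H(T)=\sum_{\substack{\text{placements with}\\ T_{c^-}\le t_c<T_{c^+}\ \text{for all }c}} q^{\,\mathrm{inv}+\sum_c\varepsilon_ct_c}. \tag{2}
$$

## 4 Hardness of the ISR distribution

From now on $p\in(1/2,1)$ is a fixed rational number. We show in turn that $H$ is a Laurent polynomial in the numbers $q^{T_r}$, that the ISR probabilities give access to this polynomial, and that its part of lowest degree counts Eulerian orientations.

### 4.1 The polynomial of a diagram

Give the variable $Y_r$ the degree $\Phi_r$, where $\Phi_r=-(g(f)-h(f))$ if $r$ is a landmark of $f\in F$, and $\Phi_r=0$ otherwise. Put $\Phi_*=\sum_{f\in F}\Phi_{h(f)}$.

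For $e\in E$, let $\nu_e$ count the members of $E$ strictly nested in $e$. For $f\in F$, let $\nu_f$ count the movers whose home is strictly inside the span of $f$. A subset $U\subseteq F$ *selects* the landmark $g(f)$ for $f\in U$ and the landmark $h(f)$ for $f\in F\setminus U$. Let $n_e(U)$ be the number of selected landmarks in the span of $e$.

**Proposition 1.** *There is a Laurent polynomial $\mathcal H$, independent of $T$ and with coefficients in $p^{-n}\mathbb Z[q]$, such that $H(T)=\mathcal H(q^{T_1},\dots,q^{T_{2n}})$. Each of its monomials is a product of $n$ factors $Y_r^{\pm1}$. Its part of degree $\Phi_*$ is*

$$
p^{-n}q^{|E|}\sum_{U\subseteq F}\ \prod_{f\in F\setminus U}Y_{h(f)}\prod_{f\in U}\bigl(-q^{\nu_f}Y_{g(f)}\bigr)\prod_{e\in E}\bigl(Y_{h(e)}^{-1}-q^{\nu_e+n_e(U)}Y_{g(e)}^{-1}\bigr). \tag{3}
$$

*Proof.* Write $Y_r=q^{T_r}$. Split (2) according to the indices $r_f\in[h(f),g(f)-1]$ for which $T_{r_f}\le t_f<T_{r_f+1}$.

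First insert the members of $F$ among the blanks, by increasing length of span. Let $k_f$ count the movers $f'\in F$ strictly nested in $f$ with $r_{f'}=r_f$. Then $f$ has $T_{r_f+1}-T_{r_f}+k_f$ available places. Each step to the right either increases $t_f$ or creates an inversion, and so multiplies the weight by $q$. Leaving aside inversions between movers with different indices, the sum over these places is $(Y_{r_f}-q^{k_f}Y_{r_f+1})/p$.

Next insert the members of $E$, again by increasing length. Put $n_e=\#\{f:g(e)\le r_f<h(e)\}$. Then $e$ has $T_{h(e)}-T_{g(e)}+\nu_e+n_e$ available places. All the movers already in this range have smaller homes, so each step to the left multiplies the weight by $q$. At the rightmost place, $t_e=T_{h(e)}-1$, and $e$ is inverted exactly with those $f$ for which $h(f)<h(e)\le r_f$. Leaving these inversions aside, the sum is $(q/p)(Y_{h(e)}^{-1}-q^{\nu_e+n_e}Y_{g(e)}^{-1})$.

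The number of inversions left aside is

$$
\iota=\#\{(f,f'):h(f)<h(f'),\ r_f>r_{f'}\}+\#\{(f,e):h(f)<h(e)\le r_f\}.
$$

We can therefore take

$$
\mathcal H=p^{-n}q^{|E|}\sum_{(r_f)}q^{\iota}\prod_{f\in F}\bigl(Y_{r_f}-q^{k_f}Y_{r_f+1}\bigr)\prod_{e\in E}\bigl(Y_{h(e)}^{-1}-q^{\nu_e+n_e}Y_{g(e)}^{-1}\bigr).
$$

On expanding, each $f$ contributes the variable of one landmark of its span, and the members of $E$ contribute degree zero. On the span of $f$, the minimum of $\Phi$ is attained only at the two ends, because interior landmarks belong to members of $E$ or to shorter members of $F$.

A term thus has degree $\Phi_*$ exactly when every $f$ contributes either $Y_{h(f)}$, with $r_f=h(f)$, or $Y_{g(f)}$, with $r_f=g(f)-1$. Let $U$ be the set making the second choice. A mover $f'$ strictly nested in $f$ has $h(f)<r_{f'}<g(f)-1$. It follows that $k_f=0$, $\iota=\sum_{f\in U}\nu_f$ and $n_e=n_e(U)$, which gives (3). □

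### 4.2 Expansion of the ISR probability

Since $1/2<p<1$, the numerator of $p$ in lowest terms has a prime factor $\ell$. We work in the field $\mathbb Q_\ell$ of $\ell$-adic numbers. There $p^k\to0$, while $q$ is a unit, so words with many concordant inversions are negligible however numerous they are.

The notation $O(p^k)$ means an element of $p^k\mathbb Z_\ell$. Infinite sums and products are $\ell$-adic, except in Section 5 and Lemmas 8 and 9. Put

$$
(p)_k=\prod_{j=1}^k(1-p^j)\quad(0\le k\le\infty),\qquad \gamma_k(\omega)=\sum_{j=1}^{k-1}p^j+p^{k-1}\omega,
$$

and define the nonzero normalizing factor

$$
D(T)=(p)_\infty^{-2n}\,p^{|E|}\,q^{\,|F|-\sum_c\varepsilon_cT_{h(c)}}\ \Bigl(\prod_{r=0}^{2n-1}\prod_{k=1}^{|B_r|}\gamma_k(p)\Bigr)\prod_{k=1}^{|B_{2n}|}\gamma_k(1).
$$

Lemma 7 of Appendix 2 defines constants $A_\tau(k)\in\mathbb Q_\ell$, for $1\le\tau\le4$ and $k\in\mathbb Z$. They do not depend on the diagram, and they satisfy

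$$
A_\tau(0)=1,\qquad A_1(-1)=3+O(p^2),\qquad A_\tau(k)=1+O(p^2)\quad(\tau\ne1). \tag{4}
$$

Let $\mathcal P$ be obtained from $\mathcal H$ by multiplying each monomial $\prod_rY_r^{k_r}$ by $\prod_rA_{\tau(r)}(k_r)$.

**Proposition 2.** *If $N\ge3$ and every block has at least $3N$ members, then*

$$
\frac{Z(x_T,\mu_T)}{D(T)}=\mathcal P(q^{T_1},\dots,q^{T_{2n}})+O(p^{N-6n}).
$$

Appendix 1 contains the proof.

### 4.3 Encoding Eulerian orientations

Write $\mathrm{EO}(\Gamma)$ for the number of Eulerian orientations of $\Gamma$. The next construction uses the classical walk around a spanning tree of a plane graph [13].

**Proposition 3.** *Given a connected planar 4-regular graph $\Gamma$, one can construct in polynomial time a diagram, integers $0\le j_e\le n$ for $e\in E$, and a nonzero rational number $\Lambda$, such that*

$$
\sum_{U\subseteq F}\prod_{e\in E}\bigl(1-q^{\,n_e(U)-j_e}\bigr)=\Lambda\cdot\mathrm{EO}(\Gamma). \tag{5}
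$$

*Moreover, $\Lambda$ is a product of at most $n$ factors $1-q^j$ with $0<|j|\le n$.*

*Proof.* Draw $\Gamma$ in the plane and choose a rooted spanning tree. Draw a new edge alongside each of its edges. The new edges form a tree $\Theta$, and a thin neighbourhood of $\Theta$ is a disc. Starting at the root, go once around this disc, recording the half-edges of $\Gamma$ and the sides of the edges of $\Theta$ as they are met.

Each edge of $\Gamma$ or $\Theta$ gives two records, and hence an interval. The intervals from $\Gamma$ are nested or disjoint, because its edges run outside the disc without crossing. The same holds for the intervals from $\Theta$, because the walk is a depth-first traversal. The interval of an edge $\theta$ of $\Theta$ contains exactly the half-edges attached to the set $V_\theta$ of vertices below $\theta$.

Take the intervals from $\Gamma$ as the spans of $F$. Replace the interval of each $\theta$ by $|F|$ concentric copies, with consecutive left ends and consecutive right ends. These are the spans of $E$. Give the copies the labels $j_e\in\{0,\dots,|F|\}\setminus\{2|V_\theta|\}$, one each.

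A subset $U$ is an orientation whose heads are the selected landmarks. For each copy $e$ of $\theta$, the number $n_e(U)$ counts the heads in $V_\theta$. The product in (5) is therefore nonzero exactly when every $V_\theta$ has $2|V_\theta|$ heads. By induction from the leaves, and by the total count for the root, this means that every vertex has two heads. In that case the product equals $\Lambda=\prod_\theta\prod_{e\text{ copy of }\theta}(1-q^{2|V_\theta|-j_e})$. □

### 4.4 The lower bound

**Theorem 4.** *For every fixed rational $p\in(1/2,1)$, computing $pr(x;\mu,p)$ from the ranks $x$ and $\mu$ is #P-hard.*

*Proof.* Given $\Gamma$, take the diagram of Proposition 3. Define offsets by $o_r=0$ at homes, $o_{g(f)}=-\nu_f$ for $f\in F$, and $o_{g(e)}=\nu_e+j_e$ for $e\in E$. Let $Q(u,z,y_1,y_2,y_3,y_4)$ be obtained from $\mathcal P$ by substituting

$$
Y_r=q^{o_r}\,u^r\,z^{\Phi_r}\,y_{\tau(r)}.
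$$

All exponents in $Q$ lie in $[-\Delta,\Delta]$, where $\Delta=2n^2$. Take the coefficient of $z^{\Phi_*}$ in $Q$ and set

$$
u=1,\quad y_1=A_1(-1),\quad y_2=A_2(-1),\quad y_3=\frac1{A_3(1)},\quad y_4=-\frac1{A_4(1)}. \tag{6}
$$

By (4), $y_2,y_3,y_4$ are units. Since $\ell^2\nmid3$, the number $y_1$ is nonzero and has valuation at most one. In (3), a variable of type 1 or 2 has exponent $0$ or $-1$, and a variable of type 3 or 4 has exponent $0$ or $1$. Hence (6) cancels the constants $A_\tau$ and the signs attached to $U$. By (5), the resulting value is

$$
p^{-n}q^{|E|}\Lambda\cdot\mathrm{EO}(\Gamma). \tag{7}
$$

It remains to recover $Q$ accurately from ISR probabilities. Let $K=3N+16n^3$, with $N$ to be chosen. For each $(k,k_0,\dots,k_4)\in\{0,\dots,2\Delta\}^6$, put

$$
T_r=o_r+r(K+k)+\Phi_rk_0+k_{\tau(r)}\quad(1\le r\le2n),\qquad M=T_{2n}+K.
$$

As $|o_r|\le2n$ and $-2n\le\Phi_r\le0$, every block has at least $K-4n-8n^3-4n^2\ge3N$ members. By Proposition 2, the probability $pr(x_T;\mu_T,p)$ determines

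$$
Q(q^{K+k},q^{k_0},\dots,q^{k_4})
$$

up to $O(p^{N-6n})$.

Multiply by $(uzy_1y_2y_3y_4)^\Delta$ and apply Lagrange interpolation in each of the six variables. The nodes are units. Each Lagrange denominator is a unit times a product of $2\Delta$ numbers $1-q^j$ with $1\le j\le2\Delta$. Such a number is a nonzero fraction whose numerator has $O(j)$ digits, so its valuation is $O(j)$. Interpolation therefore loses $O(n^4)$ digits in base $\ell$, *independently of $N$*. Substituting (6) and dividing by the known factor in (7) loses $O(n^2)$ more.

Take $N=Cn^4$, where the constant $C$ is large enough in terms of $p$. We obtain $\mathrm{EO}(\Gamma)$ modulo $\ell^{n+1}$. This determines it, because $0\le\mathrm{EO}(\Gamma)\le2^n$.

There are $(2\Delta+1)^6$ queries, each with $O(n^5)$ objects. Apart from rational arithmetic, we need only $(p)_\infty$ and the four constants in (6), to polynomially many digits. The first is obtained by truncating its product, and the others by Lemma 7. The reduction thus runs in polynomial time, and the theorem of Guo and Williams completes the proof. □

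If $v$ is the denominator of $p$, each $v^{m(m-1)/2}W(w)$ is a positive integer computable in polynomial time. Hence $m!\,v^{m(m-1)/2}pr(x;\mu,p)$ belongs to #P, and it is #P-complete by Theorem 4.

**Corollary 5.** *Fix a rational $p\in(1/2,1)$.*

1. *Computing exactly the conditional probability $pr(\sigma\mid x;\mu,p)$ of the E step is #P-hard.*
2. *Unless all #P functions are computable in polynomial time, no deterministic algorithm computes $pr(x;\mu,p)$ with relative error $\eta$ in time polynomial in $m$ and $\log(1/\eta)$.*

*Proof.* The conditional probability equals $W(w)/Z$, and $W(w)$ is positive and explicit. For the second claim, the integer $m!\,v^{m(m-1)/2}pr(x;\mu,p)$ has $O(m^2)$ bits, so it can be recovered by rounding with $\log(1/\eta)=O(m^2)$. □

## 5 Approximation of the likelihood

Moderate precision is much cheaper. We use the subset recursion of Held and Karp [10], restricted to words close to $x$. A restriction to small displacements appears in Braverman and Mossel [4]. Here we bound the number of inversions across each cut, which produces the square root in the exponent. The proof uses Lemmas 8 and 9 of Appendix 2.

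**Theorem 6.** *Fix a rational $p\in(1/2,1)$. Given $x$, $\mu$ and $\eta\in(0,1/2)$, a deterministic algorithm computes $pr(x;\mu,p)$ with relative error at most $\eta$ in time $m\,2^{O(\sqrt{\log(m/\eta)})}$. The implied constant depends on $p$.*

*Proof.* Assume $m\ge3$, and rename the objects so that $x=(1,\dots,m)$. Let $S_k=\{w_1,\dots,w_k\}$. Assign to $w_k$ the weights of its comparisons with the letters that follow it in $w$. Their product depends only on $S_{k-1}$ and $S_k$. Thus $Z$ is a weighted sum over paths $\emptyset=S_0\subset S_1\subset\dots\subset S_m$.

Let $I_i(w)$ count the inversions between $\{1,\dots,i\}$ and $\{i+1,\dots,m\}$. By Lemma 8, there is an integer $L=\Theta(\log(m/\eta))$ such that the words with $\max_iI_i(w)>L$ have total weight at most $\eta Z/2$. Run the forward recursion over only the *admissible* sets of Lemma 9. This retains every word with $\max_iI_i(w)\le L$, so its result lies in $[(1-\eta/2)Z,Z]$.

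There are at most $e^{8\sqrt L}$ admissible sets of each size $k$. Each agrees with $\{1,\dots,k\}$ outside $[k-L+1,k+L]$. It therefore has $O(L)$ outgoing transitions, each with a weight made of $O(L)$ factors. The recursion uses $m\,2^{O(\sqrt L)}$ operations on positive numbers. Floating-point arithmetic with $O(L)$ bits keeps the total relative rounding error below $\eta/2$, including the final division by $m!$. □

In particular, at fixed $p$, polynomial time suffices for $O(\log^2m)$ significant digits.

## 6 Illustration

The first two orders of Proposition 2 can be checked by hand for a single mover $e\in E$, with $g(e)=1$, $h(e)=2$ and long blocks. Here $\mathcal H=(q/p)(Y_2^{-1}-Y_1^{-1})$. Put $D_0=(p)_\infty^2q^{-T_2}D(T)$. Proposition 2 and (4) give

$$
\frac Z{D_0}=\frac{q\,(3-q^{|B_1|})}{p\,(p)_\infty^2}+O(p)=\frac2p+|B_1|+2+O(p).
$$

For a direct count, sum over the internal orders of the blocks as in Step 2 of Appendix 1, where the numbers $\kappa_d$ are defined. Only the configurations of Table 2 remain modulo $p$, and their contributions add up to the same value.

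*Table 2. Contributions to $Z/D_0$ for a single mover.*

| inversions other than those inside a block | weight | value up to $O(p)$ |
|---|---|---|
| none | $\kappa_0$ | $2/p-3$ |
| $e$ with one member of $B_1$ | $q\kappa_1$ | $2$ |
| $e$ with $d$ members of $B_1$, for $2\le d\le\lvert B_1\rvert$ | $q^d\kappa_d$ | $1$ for each $d$ |
| $e$ with one member of $B_2$ | $p\kappa_0$ | $2$ |
| one between $B_0$ and $B_1$ | $p\kappa_0$ | $2$ |

## 7 Discussion

The complexity of exact evaluation is now determined at every rational point of the parameter range $[1/2,1]$. The distribution is uniform at $1/2$, it is concentrated on $\mu$ at $1$, and its probabilities are #P-hard in between. This is a worst-case statement, and Theorem 6 shows that it does not prevent accurate numerical evaluation at fixed $p$.

Three questions remain. The first concerns irrational algebraic values of $p$, which our proof does not cover. The second is whether approximation can be polynomial uniformly in $p$, since the constant in Theorem 6 deteriorates as $p\to1$. The third is the complexity of maximizing the likelihood over $\mu$, which neither theorem determines.

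## Appendix 1

### Proof of Proposition 2

The *pattern* of a word $w$ is obtained by replacing each member of $B_r$ by the label $r$. It consists of a placement together with a word of $M$ labels, whose places we number $1,\dots,M$. Call a pattern *regular* if both of the following hold:

- for $1\le r\le 2n$, all labels smaller than $r$ have places at most $T_r+N$, and all other labels have places greater than $T_r-N$;
- $T_{c^-}-N\le t_c\le T_{c^+}+N$ for every mover $c$.

The first condition means that the label word is sorted outside the disjoint *windows* $[T_r-N+1,T_r+N]$, and that window $r$ carries an arbitrary word $\lambda_r$ with $N$ labels $r-1$ and $N$ labels $r$.

In a regular pattern, the places $T_r+N+1,\dots,T_{r+1}-N$ all have label $r$. We call them the *core* of $B_r$, and there are at least $N$ of them. Every member of $B_r$ precedes the cores of later blocks. Every mover $c$ lies between the cores of $B_{c^--1}$ and $B_{c^+}$.

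**Step 1: irregular patterns are negligible.** Suppose the first condition fails. A stable sort of the labels then moves some label by at least $N$ places, so there are at least $N$ inversions between different blocks. Suppose the second condition fails. Then some mover is inverted with at least $N$ spacers outside its span. By (a) and (b), all these inversions are concordant.

In addition, the $M-2n-1$ pairs of consecutive spacers within blocks are always compared. An irregular word thus has weight $O(p^{M-2n-1+N})$.

Each $\gamma_k(p)$ is $p$ times a unit, and so is $\gamma_k(1)$ for $k\ge3$. Also $\gamma_1(1)\gamma_2(1)=2p$, which divides $p^2$ in $\mathbb Z_\ell$. Hence $D(T)$ divides $p^{M+n}$, and irregular words contribute $O(p^{N-3n-1})$ to $Z/D(T)$.

**Step 2: the weight of a regular pattern.** Fix a regular pattern. If $r$ is a landmark of $c$, let $b_r$ count the labels at least $r$ before $c$, and let $d_r$ count the labels smaller than $r$ after $c$. Then

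$$
b_r-d_r=t_c-T_r.
$$

We go through the factors of $W$, writing $h,g$ for the landmarks of the mover under consideration.

*Inversions between different blocks.* These give $\prod_rp^{|\lambda_r|}$, where $|\lambda_r|$ is the number of inversions of $\lambda_r$.

*Inversions between movers.* Movers with disjoint spans are separated by a core and are not inverted. By (c), the factor is $q^{\mathrm{inv}}$.

*Inversions between a mover and spacers.* By (b), a mover $e\in E$ gives

$$
q^{d_h-d_g}p^{d_g+b_h}=q^{T_h-t_e}(pq)^{b_h}(p/q)^{d_g},
$$

and a mover $f\in F$ gives

$$
q^{b_h-b_g}p^{b_g+d_h}=q^{t_f-T_h}(pq)^{d_h}(p/q)^{b_g}.
$$

*The successor of $e\in E$.* The core of $B_h$ follows $e$. The successor is therefore in $B_h$, and the factor is $p$.

*The successor of $f\in F$.* If $d_g>0$, some member of $B_{g-1}$ follows $f$, since all earlier blocks precede the core of $B_{g-1}$. The successor is then a spacer within the span of $f$, or a mover with its home inside that span. By (b) and (c), the factor is $q$.

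If $d_g=0$, all blocks up to $B_{g-1}$ precede $f$. A mover with its home strictly inside the span of $f$ has right end at most $g-1$. It precedes the core of $B_{g-1}$, and hence precedes $f$. The core of $B_g$ follows $f$, so the successor is in $B_g$ and the factor is $p$.

*Inversions inside a block, and successors of spacers.* We sum over the internal order of $B_r$, on which the preceding factors do not depend. Consider its $k$-th member from the right in $w$. Let $j$ be the number of smaller members among the $k-1$ that follow it. The independent choices $j\in\{0,\dots,k-1\}$, one for each $k$, enumerate the internal orders.

If $j<k-1$, the successor is in $B_r$ and the factor is $p^{j+1}$. If $j=k-1$, the factor is $p^{k-1}\omega$, where $\omega$ is the weight of the comparison with a successor beyond $B_r$, or $1$ if there is none. The sum over $j$ is $\gamma_k(\omega)$.

For the last block, $\omega=1$. For any other block, the successor in question is the mover with home $r+1$ if that mover exists and follows in $w$, and otherwise it is a member of $B_{r+1}$. Hence $\omega=p$, except that $\omega=q$ when $r+1$ is the home of some $e\in E$ that follows.

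To account for this exception, put

$$
\rho_k=\frac{\gamma_k(q)}{\gamma_k(p)}=1+\frac{p^{k-2}(q-p)}{1+p+\dots+p^{k-1}},\qquad \kappa_d=\prod_{k>d}\rho_k.
$$

We have $\rho_1=q/p$, $\rho_2=(2-p)/(1+p)$ and $\rho_3=1+p+O(p^2)$. Therefore

$$
\kappa_0=\frac qp\,\kappa_1,\qquad \kappa_1=2-p+O(p^2),\qquad \kappa_d=1+O(p^{d-1})\quad(d\ge1). \tag{8}
$$

If $d'$ members of $B_{h-1}$ follow $e$, the exception multiplies the weight by $\prod_{d'<k\le|B_{h-1}|}\rho_k$. Either $d'=d_h$, or a member of an earlier block follows $e$. In the latter case the core of $B_{h-1}$ also follows $e$, so $d_h\ge d'\ge N$. In both cases the multiplier is $\kappa_{d_h}+O(p^{N-1})$.

Now define

$$
\beta_1(b,d)=(pq)^b\kappa_d,\quad \beta_2(b,d)=(p/q)^d,\quad \beta_3(b,d)=(pq)^d,\quad \beta_4(b,d)=(p/q)^{b+\mathbf 1\{d=0\}}.
$$

These numbers lie in $\mathbb Z_\ell$, except that $\beta_1(0,0)$ is only known to be $O(p^{-1})$. Collecting the factors, the total weight of the words with our pattern, divided by $D(T)$, is

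$$
q^{\,\mathrm{inv}+\sum_c\varepsilon_ct_c}\prod_{r=1}^{2n}\Bigl((p)_\infty\,p^{|\lambda_r|}\,\beta_{\tau(r)}(b_r,d_r)\Bigr)+O(p^{N-n}). \tag{9}
$$

**Step 3: summing over the windows.** Fix the placement, and let $c(r)$ be the mover to which landmark $r$ belongs. The pair $(b_r,d_r)$ depends only on $\lambda_r$ and $t_{c(r)}-T_r$. The sum of the main term of (9) over the windows therefore factorizes.

Extend $\lambda_r$ by infinitely many small labels on the left and large labels on the right. We may sum over all words obtained from the sorted infinite word by finitely many exchanges. Indeed, those not confined to the window have more than $N$ inversions, so including them preserves the error bound in (9).

Consider such words with $b$ large labels before a given cut and $d$ small labels after it. They have $bd$ inversions across the cut. The two sides are described by partitions with at most $b$ and at most $d$ parts. Their generating function is thus $p^{bd}/((p)_b(p)_d)$, as in the Durfee rectangle decomposition [1]. Put

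$$
\alpha_\tau(t)=(p)_\infty\sum_{\substack{b,d\ge0\\ b-d=t}}\frac{p^{bd}}{(p)_b(p)_d}\,\beta_\tau(b,d). \tag{10}
$$

Together with Step 1, this gives

$$
\frac Z{D(T)}=\sum q^{\,\mathrm{inv}+\sum_c\varepsilon_ct_c}\prod_{r=1}^{2n}\alpha_{\tau(r)}(t_{c(r)}-T_r)+O(p^{N-3n-1}), \tag{11}
$$

where the sum is over placements satisfying the second regularity condition.

**Step 4: returning to $H$.** Let $\chi_\tau(t)=\mathbf 1\{t\ge0\}$ for $\tau=2,3$, and $\chi_\tau(t)=\mathbf 1\{t<0\}$ for $\tau=1,4$. Lemma 7 gives

$$
\alpha_\tau(t)=\sum_{s\in\mathbb Z}a_\tau(s)\chi_\tau(t-s),\qquad a_\tau(s)=O(p^{|s|-2}).
$$

Each $\alpha_\tau(t)$ is $O(p^{-1})$, so restricting these sums to $|s|\le N$ changes (11) by $O(p^{N-2n})$.

For fixed shifts $s=(s_1,\dots,s_{2n})$, the indicators impose

$$
T_{c^-}+s_{c^-}\le t_c<T_{c^+}+s_{c^+}\quad\text{for all }c.
$$

These conditions imply the second regularity condition, and they are exactly those defining $H(T+s)$. The numbers $T_r+s_r$ still increase strictly between $0$ and $M$. By Proposition 1,

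$$
\frac Z{D(T)}=\sum_{s\in[-N,N]^{2n}}\Bigl(\prod_ra_{\tau(r)}(s_r)\Bigr)\mathcal H(q^{T_1+s_1},\dots,q^{T_{2n}+s_{2n}})+O(p^{N-3n-1}).
$$

The coefficients of $\mathcal H$ are $O(p^{-n})$, so extending the sum to $s\in\mathbb Z^{2n}$ changes it by $O(p^{N-5n})$. The full sum multiplies a monomial $\prod_rY_r^{k_r}$ by

$$
\prod_r\sum_{s\in\mathbb Z}a_{\tau(r)}(s)q^{k_rs}=\prod_rA_{\tau(r)}(k_r).
$$

It therefore equals $\mathcal P(q^{T_1},\dots,q^{T_{2n}})$, and all the errors are $O(p^{N-6n})$. □

## Appendix 2

**Lemma 7.** *With $\alpha_\tau$ as in (10), define*

$$
a_\tau(s)=\pm\bigl(\alpha_\tau(s)-\alpha_\tau(s-1)\bigr),\qquad A_\tau(k)=\sum_{s\in\mathbb Z}a_\tau(s)q^{ks},
$$

*where the sign is $+$ for $\tau=2,3$ and $-$ for $\tau=1,4$. Then $a_\tau(s)=O(p^{|s|-2})$, $\alpha_\tau(t)=\sum_sa_\tau(s)\chi_\tau(t-s)$, and (4) holds. The numbers $A_\tau(\pm1)$ can be computed modulo $p^J$ in time polynomial in $J$.*

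*Proof.* In (10), a term with $b,d\ge1$ is $O(p^{|t|+1})$. The remaining term is $1+O(p^{|t|+1})$ times $\beta_\tau(t,0)$ if $t\ge0$, and the same factor times $\beta_\tau(0,-t)$ if $t<0$.

Put $\delta_\tau=\alpha_\tau-\chi_\tau$. The definitions of the $\beta_\tau$ and (8) give $\delta_\tau(t)=O(p^{|t|-1})$. For $\tau\ne1$ they also give $\delta_\tau(t)=O(p)$ for every $t$. The bound on $a_\tau$ follows, and the representation of $\alpha_\tau$ is a telescoping sum. Summation by parts yields

$$
A_\tau(k)=1\pm(1-q^k)\sum_{t\in\mathbb Z}\delta_\tau(t)q^{kt}.
$$

Since $1-q^k=O(p)$, this proves (4) except for the value of $A_1(-1)$.

For that value, (8) and (10) give

$$
\begin{aligned}
\delta_1(-1)&=\kappa_1-1+O(p)=1+O(p),\\
\delta_1(1)&=pq\kappa_0+O(p)=2+O(p),\\
\delta_1(0)&=(p)_\infty\kappa_0+O(p)=\frac{(1-p)^2(2-p)}p+O(p)=\frac2p-5+O(p).
\end{aligned}
$$

All other values of $\delta_1$ are $O(p)$. Hence $\sum_t\delta_1(t)q^{-t}=2q/p+O(p)$, and

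$$
A_1(-1)=1+\frac pq\Bigl(\frac{2q}p+O(p)\Bigr)=3+O(p^2).
$$

Finally, these estimates show that every index in the sums and products defining $A_\tau(\pm1)$ can be cut off at $O(J)$ with total error $O(p^J)$. This leaves polynomially many operations. □

In the last two lemmas, $x=(1,\dots,m)$, the counts $I_i$ are those of Section 5, and all numbers are real.

**Lemma 8.** *For $m\ge3$ and an integer $L\ge1$, the words with $\max_iI_i(w)>L$ have total weight at most $mC_p\,p^{L/4}Z$, where $C_p=\prod_{j\ge1}(1-p^{j/4})^{-1}<\infty$.*

*Proof.* Since $I_{m-1}\le I_{m-2}+1$, such a word has $I_i\ge L$ for some $i\le m-2$. Fix this $i$. Let $w'$ list the letters at most $i$ and then the others, keeping the order of $w$ within each group.

We claim that $G(w')\subseteq G(w)$. Every inversion of $w'$ is an inversion of $w$. Let $c'$ be the successor of $c$ in $w'$. If $c'$ precedes $c$ in $w$, they form an inversion. Otherwise $c'$ is also the successor of $c$ in $w$, because every larger letter following $c$ in $w$ follows it in $w'$.

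Call a letter a *record* if it has no successor. Then $|G(w)|$ is $m$ plus the number of inversions, minus the number of records. The records greater than $i$ are the same in $w$ and $w'$, and $w'$ has no others. Each other record of $w$ is preceded by all the $m-i\ge2$ letters greater than $i$, so there are at most $I_i(w)/2$ of them. Consequently $|G(w)|-|G(w')|\ge I_i(w)/2$. Every pair has weight at most $p$, whence

$$
W(w)\le p^{I_i(w)/2}\,W(w').
$$

Given $w'$, the word $w$ is a shuffle of its two groups, and is determined by a partition of the integer $I_i(w)$. If $\pi(k)$ counts the partitions of $k$, the words with $I_i\ge L$ have total weight at most

$$
Z\sum_{k\ge L}\pi(k)p^{k/2}\le Zp^{L/4}\sum_{k\ge0}\pi(k)p^{k/4}=C_p\,p^{L/4}Z.
$$

Summing over $i$ proves the lemma. □

For $S\subseteq\{1,\dots,m\}$ of size $k$, write

$$
\{1,\dots,k\}\setminus S=\{k+1-u_j:1\le j\le d\},\qquad S\setminus\{1,\dots,k\}=\{k+v_j:1\le j\le d\},
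$$

where $(u_j)$ and $(v_j)$ are strictly decreasing sequences of positive integers. Call $S$ *admissible* if $j(u_j+j-1)\le L$ and $j(v_j+j-1)\le L$ for all $j$.

**Lemma 9.** *If $\max_iI_i(w)\le L$, every set $\{w_1,\dots,w_k\}$ is admissible. There are at most $e^{8\sqrt L}$ admissible sets of each size, and their sequences can be listed in time $2^{O(\sqrt L)}$.*

*Proof.* Let $S=\{w_1,\dots,w_k\}$ and $i=k+1-u_j$. Exactly $j$ letters at most $i$ lie outside $S$. Hence $S$ contains $k-(i-j)=u_j+j-1$ letters greater than $i$, and all of them precede those $j$ letters. Thus $j(u_j+j-1)\le I_i(w)$. The cut $i=k+v_j-1$ gives the other inequality in the same way.

Admissibility implies $d\le\sqrt L$ and $u_j\le L/j$, so $\sum_j\sqrt{u_j}\le2L^{3/4}$. The number of finite sets of positive integers satisfying this last inequality is at most

$$
e^{2\sqrt L}\prod_{u\ge1}\bigl(1+e^{-\sqrt u/L^{1/4}}\bigr)\le\exp\Bigl(2\sqrt L+\int_0^\infty e^{-\sqrt u/L^{1/4}}\,du\Bigr)=e^{4\sqrt L}.
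$$

The same bound applies to $(v_j)$. The defining inequalities pass to initial parts of each sequence, so the sequences can be listed by extending them one term at a time and pairing those of equal length. □
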